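# Integral action through unknown input nonlinearities for semigroups with relatively compact orbits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear system on a Banach space, with an invertible generator and a bounded control operator with finitely many inputs, in cascade with integrators. Assuming that the free orbits are relatively compact and that Hautus-type conditions hold, we construct a globally Lipschitz state feedback that makes the origin globally asymptotically stable, with a linear bound on the overshoot. The same feedback works for all locally Lipschitz sign-preserving nonlinearities in the input channels, monotone or not, and for a class of time-varying actuator gains that allows outages. No coercive quadratic Lyapunov functional is needed, which answers a question of Ma, Andrieu, Astolfi, Bajodek, Xu and Lou. The two assumptions are necessary for this conclusion when the generator has compact resolvent or the space is reflexive. Our feedback is nonlinear. We show that the linear law of those authors can fail without coercivity, and that no bounded linear feedback stabilizes a certain wave equation in $W^{1,1}\times L^1$ to which our theorem applies.

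## I. Introduction

Stabilization of infinite-dimensional systems through a nonlinear actuator has mostly been studied for contraction semigroups on Hilbert spaces. Slemrod [1] combined collocated feedback with LaSalle's principle for generators with compact resolvent, and extensions appear in [2]–[4]. More recently, Hastir and Paunonen [5] treated impedance passive systems with unbounded control operators and without compactness. Their main stability theorem concerns monotone nonlinearities with a linear lower bound near zero, and a further result reaches some non-monotone ones. Decay estimates for saturated passive systems are given in [6], and linear intermittent damping is studied in [7].

Integral action is classically added to a plant that is already exponentially stable [8]–[10]. Forwarding designs for dissipative cascades were developed in [11], [12]. The closest work to ours is that of Ma, Andrieu, Astolfi, Bajodek, Xu and Lou [13], who allow the plant to be conservative. They prove global asymptotic stability under a linear feedback, for one input and one integrator, assuming that:

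- the state space is a Hilbert space with a coercive quadratic Lyapunov functional $\langle Px,x\rangle$;
- the generator $A$ is invertible and has compact resolvent;
- $CA^{-1}B\neq0$ and $(A,B^*P)$ is approximately observable;
- the nonlinearity is Lipschitz, monotone and vanishes only at zero.

Coercivity and monotonicity make their closed-loop operator $m$-dissipative. In [13, Section III-B] they discuss coercivity and leave open whether their result can be reached without $m$-dissipativity. The restriction is a real one, since a bounded compact semigroup on a Hilbert space need not admit any coercive $P$ [14].

In this article we obtain the conclusion of [13] without coercivity, monotonicity or Hilbert structure, by modifying the feedback. The state space is any Banach space, several inputs and integrators are allowed, and the semigroup only needs relatively compact orbits. Observability is replaced by a Hautus condition on the imaginary axis. One feedback then works for every sign-preserving nonlinearity and every admissible actuator gain (Definition 1). For invertible generators, our conditions are also necessary if the resolvent is compact or the space is reflexive. As in the main theorem of [13], and unlike [3], [5], [6], the control operator is bounded.

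We keep the forwarding construction of [13] and add two devices. A gate switches the control off when the Lyapunov functional is too small compared with the norm. A dead zone lets the control act only when its effect is at least a fixed fraction of the best effect available along the orbit of the control operator. The second rule is borrowed from the weak greedy algorithms of approximation theory [15]–[17]. In particular, Lemma 6 is a continuous-time form of an argument of DeVore and Temlyakov [16]. It replaces the compactness of closed-loop trajectories, which [1], [13] derive from monotonicity.

Section II sets up the problem, Section III gives the controller and the results, and Section IV contains the proofs. Section V treats a wave equation.

*Notations.* $\mathbb R_+=[0,\infty)$ and $s_+=\max\{s,0\}$. The Euclidean and $\ell^1$ norms are $|\cdot|$ and $|\cdot|_1$, and $\operatorname{sat}(s)=\max\{-1,\min\{s,1\}\}$. Brackets denote the duality pairing, and $\mathcal L(X,Y)$ is the space of bounded operators. Spaces are real, and eigenvectors are taken in their complexifications.

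## II. Problem statement and preliminaries

Let $X$ be a Banach space. We study
$$
\dot x=Ax+Bv,\qquad \dot z=Cx,\qquad v_j(t)=g_j(t)\,\psi_j(u_j(t)),\quad j=1,\dots,m. \tag{1}
$$
Throughout, $A$ generates a $C_0$-semigroup on $X$ and has a bounded inverse, $B\in\mathcal L(\mathbb R^m,X)$ and $C\in\mathcal L(D(A),\mathbb R^p)$. The control is $u$. The functions $\psi_j$ and $g_j$ are unknown to the designer.

**Definition 1.** A function $\psi:\mathbb R\to\mathbb R$ is a *sign-preserving nonlinearity* if it is locally Lipschitz and $s\psi(s)>0$ for $s\ne0$. A measurable function $g:\mathbb R_+\to[0,1]$ is an *admissible gain* if
$$
\sum_{l\ge0}\ \inf_{[lT,(l+1)T]}g=\infty\qquad\text{for every }T>0. \tag{2}
$$

The nonlinearities of [13] are sign-preserving, and the gain there is $g\equiv1$. Other admissible gains are $1/(1+t)$ and the indicator of any measurable set containing arbitrarily long intervals. Condition (2) neither implies nor follows from the persistent excitation used in [7].

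**Assumption 1.** For every $x\in X$, the orbit $\{e^{tA}x:t\ge0\}$ is relatively compact.

This implies that the semigroup is bounded. Conversely, it holds for a bounded semigroup whose generator has compact resolvent. Indeed, the orbit of $x\in D(A)$ is then the image of a bounded set under $A^{-1}$, and $D(A)$ is dense. It also holds for strongly stable semigroups, and for unitary groups with a basis of eigenvectors, even if the eigenvalues accumulate.

As in [10], [13], put $M=CA^{-1}\in\mathcal L(X,\mathbb R^p)$ and $\eta=z-Mx$. We use the state $\xi=(x,\eta)$ in $X_e=X\times\mathbb R^p$. Its norm $\|\xi\|=\|x\|+|\eta|$ is equivalent to $\|x\|+|z|$. For mild solutions, $z(t)=z_0+C\int_0^tx$ and $A\int_0^tx=x(t)-x_0-B\int_0^tv$. Hence (1) becomes
$$
\dot\xi=F\xi+Gv,\qquad F=\begin{pmatrix}A&0\\0&0\end{pmatrix},\qquad G=\begin{pmatrix}B\\-MB\end{pmatrix}. \tag{3}
$$
Write $S(t)=e^{tF}$ and let $G_1,\dots,G_m$ be the columns of $G$. Mild solutions satisfy
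$$
\xi(t)=S(t)\xi_0+\int_0^tS(t-s)Gv(s)\,ds. \tag{4}
$$

Let $X_u$ be the closed span of the real and imaginary parts of the eigenvectors of $A$ with eigenvalues in $i\mathbb R$, and let $E=X_u\times\mathbb R^p$. We use the Jacobs–de Leeuw–Glicksberg theorem [18, Section V.2] in the following form.

*Suppose that the orbits of $S$ are relatively weakly compact. Then the weak operator closure of $\{S(t):t\ge0\}$ contains a projection $\Pi$ onto $E$ that commutes with $S$. On $E$, the semigroup extends to a bounded group $U$ with almost periodic orbits, whose strong operator closure $\mathbb G$ is a compact group. If the orbits are relatively compact, then $S(t)\zeta\to0$ for every $\zeta\in\ker\Pi$.*

## III. Controller design

### A. State feedback design

Let Assumption 1 hold. The following notion replaces the coercive operator of [13].

**Definition 2.** A *gauge* is a continuous seminorm $q$ on $X$ such that

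1. $q(e^{tA}x)\le q(x)$ for all $x\in X$ and $t\ge0$;
2. $q^2$ is Gâteaux differentiable;
3. for some $c>0$, $q(x)\ge c\|x\|$ for all $x\in X_u$.

We denote by $\mathcal P(x)\in X^*$ the derivative of $q^2/2$ at $x$.

In a Hilbert space, let $P\ge0$ be bounded and self-adjoint with $\langle PAx,x\rangle\le0$ on $D(A)$. Then $q(x)^2=\langle Px,x\rangle$ defines a gauge, with $\mathcal P=P$, as soon as $P$ is coercive on $X_u$. The operator $P$ need not be injective.

Fix a gauge and $\mu>0$, and set
$$
N(\xi)=\big(q(x)^2+\mu|\eta|^2\big)^{1/2},\qquad J\xi=(\mathcal P(x),\mu\eta). \tag{5}
$$
The possibly nonlinear map $J$ is the derivative of $V=N^2/2$. Define $K_j(\xi)=-\langle J\xi,G_j\rangle$, that is,
$$
K(\xi)=-B^*\mathcal P(x)+\mu B^*M^*(z-Mx). \tag{6}
$$
When $\mathcal P=P$, the law $u=K(\xi)$ is the one in [13]. To modify it, introduce
$$
\mathcal D=\{S(\tau)G_j:\tau\ge0,\ 1\le j\le m\},\qquad \varepsilon(\xi)=\sup_{d\in\mathcal D}|\langle J\xi,d\rangle|. \tag{7}
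$$
Fix $\theta\in(0,1)$. By item 3 of Definition 2, we can fix $\Lambda>0$ such that
$$
\|\xi\|<\Lambda N(\xi)\qquad\text{for all }\xi\in E\setminus\{0\}. \tag{8}
$$
The $j$th input will be active on the cone
$$
O_j=\{\xi:\ |K_j(\xi)|>\theta\varepsilon(\xi),\ \ \|\xi\|<\Lambda N(\xi)\}. \tag{9}
$$
The controller is $u=\kappa(\xi)$, where $\kappa:X_e\to\mathbb R^m$ is any globally Lipschitz map such that
$$
\kappa_jK_j>0\ \text{ on }O_j,\qquad \kappa_j=0\ \text{ outside }O_j. \tag{10}
$$
Lemma 1 shows that one can always take
$$
\kappa_j(\xi)=\operatorname{sign}(K_j(\xi))\,\operatorname{dist}(\xi,X_e\setminus O_j). \tag{11}
$$
If $\mathcal P$ is Lipschitz, in particular if $\mathcal P=P$, one can also take
$$
\kappa_j(\xi)=\operatorname{sign}(K_j(\xi))\min\Big\{\big(|K_j(\xi)|-\theta\varepsilon(\xi)\big)_+,\ \big(\Lambda N(\xi)-\|\xi\|\big)_+\Big\}. \tag{12}
$$
Both maps are homogeneous of degree one and independent of $\psi_j$ and $g_j$.

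### B. Well-posedness and stability

**Theorem 1 (Well-posedness and stability).** *Let Assumption 1 hold, let $q$ be a gauge, and let $\kappa$ be a globally Lipschitz map satisfying (10). There is $k>0$ with the following property. For all sign-preserving $\psi_j$, all measurable $g_j:\mathbb R_+\to[0,1]$ and all $\xi_0\in X_e$, the closed loop has a unique mild solution $\xi\in C^0(\mathbb R_+;X_e)$, and*
$$
\|\xi(t)\|\le k\|\xi_0\|\qquad\text{for all }t\ge0. \tag{13}
$$
*If $g_j\equiv1$ for all $j$ and $\xi_0\in D(F)$, the solution is classical.*

The proof, in Section IV-A, does not use dissipativity of the closed-loop operator.

### C. Asymptotic convergence result

**Assumption 2.** The triple $(A,B,C)$ satisfies:

1. $CA^{-1}B$ has rank $p$;
2. $B^*\varphi\neq0$ for every eigenvector $\varphi$ of $A^*$ with eigenvalue in $i\mathbb R$.

The first item is the classical condition of [8]. The second is the Hautus test on the imaginary axis.

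**Theorem 2 (Asymptotic stability).** *Let Assumptions 1 and 2 hold. Then a gauge exists, and $q^2$ can be chosen quadratic if $X$ is a Hilbert space.*

*Take any gauge, any $\mu>0$, any $\theta\in(0,1)$, any $\Lambda$ satisfying (8), and any globally Lipschitz $\kappa$ satisfying (10). Then, for all sign-preserving $\psi_j$ and all admissible gains $g_j$, every solution of (1) with $u=\kappa(\xi)$ satisfies (13) and*
$$
\lim_{t\to\infty}\|\xi(t)\|=0 .
$$

The hypotheses of [13, Theorem 2] imply ours. A coercive $P$ makes the semigroup bounded, so compactness of the resolvent gives Assumption 1. In the inner product $\langle P\cdot,\cdot\rangle$, the semigroup is contractive and the adjoint of $B$ is $B^*P$. A Hilbert space contraction and its adjoint have the same eigenvectors for unimodular eigenvalues. A violation of item 2 would therefore give an unobservable eigenvector of $(A,B^*P)$.

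### D. Necessity of the assumptions

For given $\psi_j$ and $g_j$, call a feedback *stabilizing* if every $\xi_0$ produces a global mild solution that tends to zero and satisfies (13), with $k$ independent of $\xi_0$. Call it *universal* if it is stabilizing for all sign-preserving nonlinearities and all admissible gains.

**Theorem 3 (Characterization).**

1. *Suppose that $A$ has compact resolvent. The following are equivalent:*
   - *(a) the semigroup is bounded and Assumption 2 holds;*
   - *(b) there is a universal globally Lipschitz feedback;*
   - *(c) some feedback is stabilizing for $\psi_j=\operatorname{sat}$ and $g_j\equiv1$.*
2. *Suppose that $X$ is reflexive. A universal feedback exists if and only if Assumptions 1 and 2 hold.*

Thus, in the compact resolvent setting of [13], the exact substitute for a coercive $P$ is boundedness of the semigroup. The next result shows that coercivity cannot simply be deleted while keeping the linear law.

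**Proposition 1.** *There are a Hilbert space system with $m=p=1$ and a positive injective operator $P$ that defines a gauge, satisfying every assumption of [13, Theorem 2] except coercivity of $P$, with the following property. For every $\mu>0$, the law $u=K(\xi)$ has unbounded trajectories if $\psi(s)=s$, and makes the origin unstable if $\psi=\operatorname{sat}$ (in both cases $g\equiv1$).*

By Theorem 2, the feedback (12) built from the same $P$ is universal.

## IV. Proofs

### A. Proof of Theorem 1

Since $N$ is a continuous seminorm and $J$ is the derivative of $N^2/2$,
$$
\langle J\xi,\xi\rangle=N(\xi)^2,\qquad |\langle J\xi,\zeta\rangle|\le N(\xi)N(\zeta). \tag{14}
$$
Moreover, $N(S(t)\xi)\le N(\xi)\le c_N\|\xi\|$ for some constant $c_N$.

**Lemma 1.** *The functions $K_j$ and $\varepsilon$ are continuous. The map (11) is globally Lipschitz and satisfies (10). The same holds for (12) if $\mathcal P$ is Lipschitz.*

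*Proof.* By convexity,
$$
\langle J\xi,\zeta\rangle=\inf_{h>0}\frac{V(\xi+h\zeta)-V(\xi)}{h},
$$
which is upper semicontinuous in $\xi$. Replacing $\zeta$ by $-\zeta$ shows that it is continuous. Since $J$ is bounded on bounded sets and $\mathcal D$ is relatively compact, $\varepsilon$ is continuous too. Hence $O_j$ is open and (11) satisfies (10).

If $K_j$ has opposite signs at $\xi$ and $\zeta$, it vanishes at a point of the segment joining them. That point lies outside $O_j$, so $|\kappa_j(\xi)|+|\kappa_j(\zeta)|\le\|\xi-\zeta\|$. In all other cases, the Lipschitz bound is that of the distance function.

Finally, with $r=(\Lambda N-\|\cdot\|)_+$, formula (12) equals
$$
\min\{(K_j-\theta\varepsilon)_+,r\}-\min\{(-K_j-\theta\varepsilon)_+,r\}.
$$
It satisfies (10), and each term is Lipschitz when $\mathcal P$ is. ∎

**Lemma 2.** *Along a closed-loop mild solution, $\nu(t)=N(\xi(t))$ is nonincreasing and*
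$$
\nu\dot\nu\le-\theta\,\varepsilon(\xi)\,|v|_1\qquad\text{almost everywhere.} \tag{15}
$$

*Proof.* Work on a compact interval of existence, where $v$ is bounded. For $h>0$,
$$
\xi(t+h)=S(h)\xi(t)+\int_0^hS(h-s)Gv(t+s)\,ds.
$$
Hence $\nu(t+h)\le\nu(t)+ch$ for some $c$, so $\nu(t)-ct$ is nonincreasing. By Lebesgue's theorem on monotone functions, $\nu$ is differentiable almost everywhere and $\nu(t)-\nu(s)\le\int_s^t\dot\nu$ for $s\le t$.

At a Lebesgue point of $v$, we have $\xi(t+h)=S(h)\big(\xi(t)+hGv(t)\big)+o(h)$. Therefore
$$
V(\xi(t+h))\le V\big(\xi(t)+hGv(t)\big)+o(h)=V(\xi(t))-h\sum_jK_j(\xi(t))v_j(t)+o(h).
$$
If $v_j(t)\neq0$, then $\xi(t)\in O_j$ and $v_j(t)$ has the sign of $K_j(\xi(t))$. So $K_jv_j\ge\theta\varepsilon|v_j|$ in all cases, which proves (15).

It follows that $\dot\nu\le0$ almost everywhere on $\{\nu>0\}$. Since $\dot\nu=0$ almost everywhere on $\{\nu=0\}$, the function $\nu$ is nonincreasing. ∎

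**Proof of Theorem 1.** The nonlinear term is measurable in $t$ and Lipschitz in $\xi$ on bounded sets, uniformly in $t$. Picard iteration gives a unique maximal mild solution, which is global if it is bounded.

Fix $t$ in the interval of existence. Let $s$ be the last time in $[0,t]$ at which $\|\xi(s)\|\le\Lambda N(\xi(s))$, with $s=0$ if there is none. By Lemma 2,
$$
\|\xi(s)\|\le\max\{1,\Lambda c_N\}\|\xi_0\|.
$$
By (9) and (10), $v=0$ on $(s,t]$, so $\xi(t)=S(t-s)\xi(s)$. This gives global existence and (13), with
$$
k=\max\{1,\Lambda c_N\}\sup_{\tau\ge0}\|S(\tau)\|.
$$

If $g_j\equiv1$ and $\xi_0\in D(F)$, then $\|\xi(h)-\xi_0\|=O(h)$. Gronwall's inequality, applied to the solutions $\xi(\cdot+h)$ and $\xi$, shows that $\xi$ is locally Lipschitz. Thus $v\in W^{1,\infty}_{\rm loc}(\mathbb R_+;\mathbb R^m)$. A mild solution with initial state in $D(F)$ and forcing in $W^{1,1}_{\rm loc}$ is classical [18, Section VI.7]. ∎

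### B. Proof of Theorem 2

Assumptions 1 and 2 hold throughout this subsection. We first turn Assumption 2 into a density property.

**Lemma 3.** *The subspace $\operatorname{span}\mathcal D+\ker\Pi$ is dense in $X_e$.*

*Proof.* Let $\varphi\in X_e^*$ vanish on this subspace. For $\omega\in\mathbb R$, define a bounded complex functional by
$$
\langle\varphi_\omega,\xi\rangle=\lim_{T\to\infty}\frac1T\int_0^Te^{-i\omega t}\langle\varphi,S(t)\xi\rangle\,dt.
$$
The limit exists because $\langle\varphi,S(t)\xi\rangle=\langle\varphi,U(t)\Pi\xi\rangle$ is almost periodic. We have $S(\tau)^*\varphi_\omega=e^{i\omega\tau}\varphi_\omega$ and $G^*\varphi_\omega=0$. Writing $\varphi_\omega=(\chi,a)$, this gives
$$
A^*\chi=i\omega\chi,\qquad \omega a=0,\qquad B^*\chi=(MB)^\top a.
$$
If $\omega\ne0$, then $a=0$, and item 2 of Assumption 2 gives $\chi=0$. If $\omega=0$, then $\chi=0$ because $A$ is invertible, and item 1 gives $a=0$.

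Hence $\langle\varphi,\zeta\rangle=\langle\varphi_\omega,\zeta\rangle=0$ whenever $F\zeta=i\omega\zeta$. So $\varphi$ vanishes on $E$ as well as on $\ker\Pi$, and $\varphi=0$. The Hahn–Banach theorem concludes the proof. ∎

**Lemma 4.** *A gauge exists. If $X$ is a Hilbert space, $q^2$ can be chosen quadratic.*

*Proof.* By Lemma 3, $E$ is the closed span of $\Pi\mathcal D$, so it is separable. Every separable Banach space has an equivalent norm that is Gâteaux differentiable away from zero [19, Section II.3]. Let $\|\cdot\|_\circ$ be such a norm on $E$, chosen Hilbertian if $X$ is a Hilbert space. Using the Haar probability measure of $\mathbb G$, set
$$
q(x)^2=\int_{\mathbb G}\|W\Pi(x,0)\|_\circ^2\,dW.
$$
Then $q$ is a continuous seminorm, and $q^2$ is Gâteaux differentiable by dominated convergence. Invariance of the measure gives $q(e^{tA}x)=q(x)$. Since $\mathbb G$ is a bounded group, $q$ is equivalent to the norm on $X_u$. ∎

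From now on $q$ is any gauge. The next lemma says that every nonzero almost periodic free motion activates the controller.

**Lemma 5.** *For every $y\in E\setminus\{0\}$ there are $s_0\in\mathbb R$ and $j$ such that $U(s_0)y\in O_j$.*

*Proof.* For $\zeta\in E$, the function $t\mapsto N(U(t)\zeta)$ is nonincreasing and almost periodic, hence constant. So for $\tau\ge0$, the nonnegative function $V-V\circ S(\tau)$ vanishes on $E$. Its derivative vanishes there too:
$$
\langle J\zeta,w\rangle=\langle J(S(\tau)\zeta),S(\tau)w\rangle,\qquad\zeta\in E,\ w\in X_e. \tag{16}
$$
Taking $\zeta=U(s-\tau)y$ and $w=G_j$ gives
$$
\langle J(U(s)y),S(\tau)G_j\rangle=-K_j(U(s-\tau)y).
$$
Therefore, for all $s\in\mathbb R$,
$$
\varepsilon(U(s)y)\le\varepsilon_*:=\sup_{t\in\mathbb R}\max_j|K_j(U(t)y)|<\infty.
$$

Suppose that $\varepsilon_*=0$. Then $Jy$ vanishes on $\mathcal D$. Letting $\tau\to\infty$ in (16) shows that it also vanishes on $\ker\Pi$. By Lemma 3, $Jy=0$. Then $N(y)=0$ by (14), which contradicts (8).

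Thus $\varepsilon_*>0$. As $\theta<1$, there are $s_0$ and $j$ with
$$
|K_j(U(s_0)y)|>\theta\varepsilon_*\ge\theta\varepsilon(U(s_0)y).
$$
The second inequality in (9) follows from (8). ∎

The last lemma bounds the Lyapunov functional in terms of the control effort already spent, whatever the actuator.

**Lemma 6.** *Let $\xi_0=\sum_lc_ld_l+\zeta$, where the sum is finite and $d_l\in\mathcal D$. Let $a>\sum_l|c_l|$ and $f(t)=a+\int_0^t|v|_1$. Then, for $0\le t_0\le t$,*
$$
\nu(t)\le N(S(t_0)\zeta)+\nu(t_0)\left(\frac{f(t_0)}{f(t)}\right)^{\theta}. \tag{17}
$$

*Proof.* Put $\delta=N(S(t_0)\zeta)$. We may assume $\nu(t)>\delta$, so that $\nu>\delta$ on $[t_0,t]$. For $s\in[t_0,t]$, apply $J\xi(s)$ to formula (4) at time $s$. Since $\mathcal D$ is invariant under $S$, (14) gives
$$
\nu(s)^2\le\delta\,\nu(s)+f(s)\,\varepsilon(\xi(s)).
$$
Together with (15), this yields $\dot\nu\le-\theta(\nu-\delta)\dot f/f$ almost everywhere. The function $\log(\nu-\delta)$ is nonincreasing, so its increment is at most the integral of its derivative. Hence
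$$
\nu(t)-\delta\le(\nu(t_0)-\delta)\big(f(t_0)/f(t)\big)^\theta. \qquad ∎
$$

**Proof of Theorem 2.** By Lemma 4 and Theorem 1, only convergence remains to be proved. We distinguish two cases.

*Case 1: $\int_0^\infty|v|_1=\infty$.* Let $\delta>0$. By Lemma 3, we can decompose $\xi_0$ as in Lemma 6 with $\zeta=\zeta_1+\zeta_2$, where $\zeta_1\in\ker\Pi$ and $N(\zeta_2)\le\delta$. Choose $t_0$ with $N(S(t_0)\zeta_1)\le\delta$. Then (17) gives $\limsup\nu\le2\delta$. Hence $\nu(t)\to0$.

There are times $t_l\to\infty$ with $v(t_l)\neq0$. By (9), $\|\xi(t_l)\|<\Lambda\nu(t_l)\to0$. Theorem 1, applied with shifted gains, gives $\|\xi(t)\|\le k\|\xi(t_l)\|$ for $t\ge t_l$. Thus $\xi(t)\to0$.

*Case 2: $\int_0^\infty|v|_1<\infty$.* Set
$$
y=\Pi\xi_0+\int_0^\infty U(-s)\Pi Gv(s)\,ds\in E.
$$
By (4), $\Pi\xi(t)-U(t)y\to0$. Also $(I-\Pi)\xi(t)\to0$, by dominated convergence and strong stability on $\ker\Pi$. Therefore
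$$
\|\xi(t)-U(t)y\|\to0. \tag{18}
$$

Suppose that $y\neq0$. Lemma 5 gives $y_0=U(s_0)y\in O_j$ for some $j$. Then $\psi_j(\kappa_j(y_0))\ne0$. By continuity there are $r,\alpha>0$ such that
$$
|\psi_j(\kappa_j(\zeta))|\ge\alpha\qquad\text{whenever }\|\zeta-y_0\|\le3r.
$$
By almost periodicity, there is $T>0$ such that every interval of length $T$ contains a time $t$ with $\|U(t)y-y_0\|\le r$. By uniform continuity, there is $h\in(0,T]$ such that $\|U(t+s)y-U(t)y\|\le r$ for all $t$ and all $s\in[0,h]$.

In view of (18), for all $l$ beyond some $l_0$, the interval $[2lT,2(l+1)T]$ contains a subinterval of length $h$ on which $\|\xi-y_0\|\le3r$. By (2),
$$
\int_0^\infty|v_j|\ge\alpha h\sum_{l\ge l_0}\ \inf_{[2lT,2(l+1)T]}g_j=\infty,
$$
a contradiction. So $y=0$, and (18) gives $\xi(t)\to0$. ∎

### C. Proof of Theorem 3

Sufficiency in both items follows from Theorem 2, and (b) clearly implies (c).

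**(c) implies (a).** This step uses neither compactness nor reflexivity. Take $\xi_0=R\zeta$ with $R>0$. Since $|v_j|\le1$, (4) and (13) give
$$
R\|S(t)\zeta\|\le kR\|\zeta\|+c_t,
$$
with $c_t$ independent of $R$. Letting $R\to\infty$ yields $\|S(t)\|\le k$.

If Assumption 2 fails, there are $\omega\in\mathbb R$ and a nonzero $\varphi$, of the form $(0,a)$ or $(\chi,0)$, with $F^*\varphi=i\omega\varphi$ and $G^*\varphi=0$. Then $|\langle\varphi,\xi(t)\rangle|$ is constant for every input, so some solution does not tend to zero.

**Necessity in item 2.** A universal feedback satisfies (c), so $S$ is bounded and Assumption 2 holds. By reflexivity the orbits are relatively weakly compact, and $\Pi$ is defined. Orbits in $E$ are relatively compact. It therefore suffices to show that $S(t)\zeta\to0$ for every $\zeta\in\ker\Pi$.

Suppose this fails for some $\zeta$. As $S$ is bounded, $c=\inf_t\|S(t)\zeta\|>0$. Choose unit functionals $\chi_n$ with $\langle\chi_n,S(n)\zeta\rangle\ge c$. Along a fixed free ultrafilter on $\mathbb N$, take the weak-star limits
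$$
\varphi(t)=\lim_n\,(I-\Pi)^*S(n-t)^*\chi_n,\qquad t\ge0.
$$
The function $\varphi$ is bounded and satisfies
$$
\Pi^*\varphi(t)=0,\qquad S(s)^*\varphi(t)=\varphi(t-s)\quad(0\le s\le t),\qquad \langle\varphi(0),\zeta\rangle\ge c.
$$
By (4), every solution starting at $\zeta$ satisfies
$$
\langle\varphi(t),\xi(t)\rangle\ge c-\sum_j\int_0^t|v_j(s)|\,|\langle\varphi(s),G_j\rangle|\,ds. \tag{19}
$$

Let $\chi$ be a weak-star cluster point of the sequence $(\varphi(n))$, so that $\Pi^*\chi=0$. Fix an integer $l\ge1$ and $\delta>0$, and consider the compact set
$$
\mathcal D_l=\{S(s)G_j:0\le s\le l,\ 1\le j\le m\}.
$$
Since $\Pi$ lies in the weak operator closure of the bounded family $S$, there is $\sigma\ge0$ with $|\langle\chi,S(\sigma)d\rangle|<\delta/2$ for all $d\in\mathcal D_l$. For some $n\ge\sigma+l$ we then have $|\langle\varphi(n),S(\sigma)d\rangle|<\delta$ on $\mathcal D_l$. This means that
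$$
|\langle\varphi(t),G_j\rangle|<\delta\qquad\text{for all }j\text{ and all }t\in I_l:=[n-\sigma-l,\,n-\sigma].
$$

Carry this out for each $l$ with $\delta=2^{-l-1}c/(ml)$. Let every $g_j$ be the indicator of $\bigcup_lI_l$, which is admissible, and let $\psi_j=\operatorname{sat}$. Then (19) gives $\langle\varphi(t),\xi(t)\rangle\ge c/2$ for all $t$, whatever the feedback. This contradicts universality. ∎

### D. Proof of Proposition 1

Let $X$ be the real Hilbert space of sequences $(\alpha_n,\beta_n)$ in $\ell^2(\mathbb Z\setminus\{0\};\mathbb C^2)$ whose entries at $n$ and $-n$ are conjugate. Consider
$$
\dot\alpha_n=in\alpha_n+n^{-2}v,\qquad \dot\beta_n=(in-n^{-4})\beta_n+|n|^{-1}v,\qquad \dot z=\operatorname{Im}\alpha_1,
$$
and let $P(\alpha_n,\beta_n)=(\alpha_n,n^{-2}\beta_n)$.

The generator is invertible with compact resolvent, $B$ and $C$ are bounded, and $CA^{-1}B=-1$. The operator $P$ is positive and injective, satisfies the Lyapunov inequality, and is the identity on $X_u=\{\beta=0\}$. The free output is the absolutely convergent series
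$$
B^*Pe^{tA}x=\sum_n\Big(n^{-2}\alpha_ne^{int}+|n|^{-3}\beta_ne^{(in-n^{-4})t}\Big).
$$
Its exponents are distinct and isolated. If it vanishes identically, the residues of its Laplace transform give $x=0$. So $(A,B^*P)$ is approximately observable.

Here $\dot\eta=v$ and $K\xi=-B^*Px-\mu\eta$. Suppose that $F+GK$ generates a bounded semigroup. Then $\operatorname{Re}\lambda\,\|(\lambda-F-GK)^{-1}\|$ is bounded on $\operatorname{Re}\lambda>0$.

For $n\ge1$, take $\sigma=n^{-4}$ and $\lambda=\sigma+in$. Let $\xi$ be the image under this resolvent of the unit vector of the coordinate $\alpha_n$, and put $u=K\xi$. Then
$$
\alpha_l=\frac{\delta_{ln}+l^{-2}u}{\lambda-il},\qquad \beta_l=\frac{|l|^{-1}u}{\lambda-il+l^{-4}},\qquad \eta=\frac u\lambda.
$$
Substituting into $u=K\xi$ gives $(1+H)u=-n^2$, where
$$
H=\frac\mu\lambda+\sum_{l\ne0}\Big(\frac{l^{-4}}{\lambda-il}+\frac{l^{-4}}{\lambda-il+l^{-4}}\Big).
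$$
The term $l=n$ equals $3/2$, and every other denominator has modulus at least one. Hence $|H|\le\mu+6$, and
$$
\sigma|\beta_n|=\frac{|u|}{2n}\ge\frac{n}{2(\mu+7)}\to\infty,
$$
a contradiction. By the uniform boundedness principle, the linear closed loop has an unbounded trajectory.

If the origin were stable for $\psi=\operatorname{sat}$, solutions with small initial states would never saturate. The linear closed-loop semigroup would then be bounded, which we have just excluded. ∎

## V. General method and example of a wave equation

### A. The general approach

To apply Theorem 2, one checks Assumption 1, computes $M$, checks Assumption 2 and selects a gauge. No range condition or closed-loop compactness has to be verified. We do this for a string with a distributed actuator and with the integrator used in [13, Section V].

### B. The system description

Let $\omega_n=(n+\frac12)\pi$ for $n\in\mathbb Z$, and $b(x)=\sum_{n\ge0}e^{-n}\sin(\omega_nx)$. On $(0,1)$, consider
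$$
y_{tt}=y_{xx}+b(x)g(t)\psi(u),\qquad y(0,t)=y_x(1,t)=0,\qquad \dot z=y(1,t). \tag{20}
$$
The state $(y,y_t)$ belongs to $\{y\in W^{1,r}(0,1):y(0)=0\}\times L^r(0,1)$, with $1\le r<\infty$.

Extend $y$ oddly about $0$ and evenly about $1$, and put $w=y_t+y_x$. The functions $y_t$ and $y_x$ are the odd and even parts of $w$. The state space is thus isomorphic to $X=L^r(-1,1)$, and
$$
w_t=w_x+bv,\qquad w(x+2,t)=-w(x,t),\qquad \dot z=\frac12\int_{-1}^1w\,dx.
$$
The group $e^{tA}w=w(\cdot+t)$ is isometric, and $A$ is invertible with compact resolvent. So Assumption 1 holds.

Write $e_n(x)=e^{i\omega_nx}$ and $\hat w(n)=\frac12\int_{-1}^1w\,\overline{e_n}\,dx$. The eigenvectors of $A^*$ are the multiples of the functionals $w\mapsto\hat w(n)$, and
$$
0<|\hat b(n)|\le2e^{-|n|}.
$$
Integration by parts gives $Mw=-\frac12\int_{-1}^1xw\,dx$. Hence $\eta=z+\int_0^1xy_t\,dx$ and $G=(b,\gamma)$, where
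$$
\gamma=\int_0^1xb(x)\,dx=\sum_{n\ge0}(-1)^ne^{-n}\omega_n^{-2}>0.
$$
So Assumption 2 holds.

### C. Construction of the control law

For $2\le r<\infty$, the $L^r$ norm is a gauge, and $\mathcal P(w)=\|w\|_{L^r}^{2-r}|w|^{r-2}w$ is Lipschitz. For large $\Lambda$, the second condition in (9) holds at every nonzero state. Put
$$
h_w(\tau)=\int_{-1}^1\mathcal P(w)(x)\,b(x+\tau)\,dx,\qquad K=-h_w(0)-\mu\gamma\eta.
$$
Since $h_w(\tau+2)=-h_w(\tau)$, we have $\varepsilon=\max_{[0,2]}|h_w|+\mu\gamma|\eta|$. A globally Lipschitz feedback satisfying (10) is therefore
$$
u=\operatorname{sign}(K)\Big(|K|-\theta\max_{[0,2]}|h_w|-\theta\mu\gamma|\eta|\Big)_+. \tag{21}
$$
For $1\le r<2$ we use Lemma 4 and (11).

### D. Convergence result

**Theorem 4.** *For every $1\le r<\infty$, system (20) has a universal globally Lipschitz feedback, given by (21) when $r\ge2$. For $r=1$, no bounded linear state feedback makes all solutions tend to zero, even with $\psi(s)=s$ and $g\equiv1$.*

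We use the solution of Littlewood's conjecture by Konyagin [20] and by McGehee, Pigno and Smith [21]: there is $c_0>0$ such that every finite nonempty $Z\subset\mathbb Z$ satisfies
$$
\frac12\int_{-1}^1\Big|\sum_{n\in Z}e^{in\pi x}\Big|\,dx\ge c_0\log\#Z. \tag{22}
$$
The left side is the norm on $L^1(-1,1)$ of the projection $Q_Zw=\sum_{n\in Z}\hat w(n)e_n$. Indeed, multiplication by $e^{-i\pi x/2}$ turns $Q_Z$ into a periodic convolution.

*Proof.* The first assertion follows from Theorem 2. Let $r=1$, and suppose that $L\in X_e^*$ makes the semigroup $T(t)=e^{t(F+GL)}$ strongly stable. After complexification, $\|T(t)\|\le k$ for some $k$. Below, $c$ denotes constants independent of $n$ and $\sigma$.

Put $\ell_n=L(e_n,0)$ and $\ell_*=L(0,1)$. If $\ell_n=0$, then $(e_n,0)$ is a closed-loop eigenvector with eigenvalue $i\omega_n$, which is impossible. Hence $d_n=|\ell_n\hat b(n)|$ satisfies $0<d_n\le ce^{-|n|}$.

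**A bounded family of multipliers.** Let $T_1(t)w$ be the first component of $T(t)(w,0)$. For $\sigma>0$, define the strong integral
$$
R_\sigma=\frac\sigma2\int_0^\infty\!\!\int_0^2e^{-\sigma t}\,e^{-(s+t)A}\,T_1(t)\,e^{sA}\,ds\,dt.
$$
Then $\|R_\sigma\|\le k$. Averaging in $s$ removes the off-diagonal Fourier coefficients, so $R_\sigma e_n=\rho_ne_n$ with $|\rho_n|\le k$. Here $\rho_n=\sigma\hat w(n)$, where
$$
(w,\eta)=(\lambda-F-GL)^{-1}(e_n,0),\qquad\lambda=\sigma+i\omega_n.
$$

With $u=L(w,\eta)$, the resolvent equation reads
$$
(\lambda-i\omega_l)\hat w(l)=\delta_{ln}+\hat b(l)u,\qquad \lambda\eta=\gamma u.
$$
In particular $\rho_n-1=\hat b(n)u$. The Fourier series of $w$ converges absolutely, so $u=\ell_n\rho_n/\sigma+H_nu$, where
$$
H_n=\frac{\ell_*\gamma}{\lambda}+\sum_{l\ne n}\frac{\ell_l\hat b(l)}{\lambda-i\omega_l}.
$$
It follows that
$$
(1-H_n)(\rho_n-1)=\ell_n\hat b(n)\rho_n/\sigma.
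$$
Since $|\lambda|\ge|\omega_n|$ and $|\lambda-i\omega_l|\ge\pi|n-l|$, we have $H_n\to0$ as $|n|\to\infty$, uniformly in $\sigma$. Choose $n_0$ such that $|H_n|\le1/2$ for $|n|\ge n_0$. For these $n$,
$$
|1-\rho_n|\le c\,d_n/\sigma,\qquad|\rho_n|\le c\,\sigma/d_n. \tag{23}
$$

**Comparison with a projection.** Set
$$
Z_\sigma=\{n:|n|\ge n_0,\ d_n>\sigma\},\qquad \Delta(\sigma)=\sum_n\min\{d_n/\sigma,\ \sigma/d_n\}.
$$
The set $Z_\sigma$ is finite, and $\#Z_\sigma\to\infty$ as $\sigma\to0$. By (23), the symbol of $I-R_\sigma-Q_{Z_\sigma}$ has $\ell^1$ norm at most $c(1+\Delta(\sigma))$. This bounds its operator norm, so
$$
\|Q_{Z_\sigma}\|\le c(1+\Delta(\sigma)).
$$
By (22), $\Delta(\sigma)\to\infty$ as $\sigma\to0$.

On the other hand, for $a\ge1$,
$$
\frac1a\int_{e^{-a}}^1\Delta(\sigma)\,\frac{d\sigma}\sigma\le\frac1a\sum_n\min\{2,\ d_ne^a\}.
$$
The right side is bounded uniformly in $a$, because $d_n\le ce^{-|n|}$. This contradicts $\Delta(\sigma)\to\infty$. ∎

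## VI. Conclusion

For an invertible generator and a bounded control operator with finitely many inputs, relatively compact orbits and two Hautus-type conditions suffice for stabilization with integral action through an unknown sign-preserving actuator. These conditions are necessary for a universal feedback when the resolvent is compact or the space is reflexive. The price is a nonlinear feedback, and Theorem 4 shows that this cannot be avoided in general Banach spaces.

We have not treated unbounded control operators, decay rates in time, or rejection of constant disturbances. We also leave open whether reflexivity can be removed from item 2 of Theorem 3.
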